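# Pairwise Safety Guarantees for Counterfactual Learning to Rank at Near-Optimal Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) aims to improve a production ranker from its click logs without degrading it. Existing guarantees either hold with high probability under a known click model, or limit losses by also limiting gains. We ask whether a learner can converge to the ideal ranking while, relative to production, making *only correct swaps*. We call a learner *pairwise safe* if, at every sample size, its ranking can be coupled with a production ranking so that it is right about every pair on which the two disagree. This rules out an expected loss in all standard ranking metrics at once.

Our contributions are two-fold. First, we give a pairwise safe learner for every Plackett–Luce logging policy. It needs no bias parameters, converges to the ideal ranking, and improves in the same pairwise sense with every additional interaction. Second, we determine the sample cost of pairwise safety for every such policy, up to logarithmic factors, in two feedback settings. With clicks on the first rank, the cost is governed by the smallest first-rank propensity. With clicks on all ranks and known bias, it is governed by the logarithm of the inverse probability that production ranks its favorite document last, which can be exponentially smaller.

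## 1 Introduction

CLTR optimizes a ranking system on clicks logged by a production ranker [8]. Clicks are biased by the way documents were displayed, and the estimators that remove this bias are noisy. With little data, the learned ranker can therefore be worse than the one it replaces.

**Safe counterfactual learning to rank.** Gupta, Oosterhuis and de Rijke [6] offer two remedies. Their safe doubly robust (DR) method optimizes a high-confidence lower bound on utility, assuming a trust bias model with known parameters. Their proximal ranking policy optimization (PRPO) clips exposure ratios and assumes nothing about users.

**Limitations of the current guarantees.** Both guarantees concern one chosen metric. The safe DR bound has a failure probability and a slack term. The PRPO guarantee [6, Theorem 5.1] bounds the absolute change in utility, so allowing no loss also allows no gain. Its authors view this as an instance of a general tradeoff between risk and reward.

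However, the Plackett–Luce (PL) policies that these methods train already misorder documents at random. Suppose such a policy is in production. *Can the learner's statistical errors take the place of production's random errors, instead of adding to them?*

**Main contributions.** We show that they can. Take three documents with PL weights 4, 2 and 1, and give them 4, 2 and 1 lottery tickets. Score each ticket on its own equally sized batch of that document's first-rank impressions, and rank documents by their best ticket. If the documents are equally relevant, the tickets are exchangeable and the result is exactly the production policy. Differences in relevance can only change this ranking through correct swaps.

Our first contribution extends this idea to all PL policies and all log sizes, with a monotone learning curve (Theorem 4.2). Our second is a handicapped lottery that can need exponentially less data (Theorem 5.1), together with lower bounds that match both methods up to logarithmic factors (Theorem 6.1). We also characterize the logging policies, PL or not, that admit pairwise safe learning (Proposition 5.2).

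## 2 Related Work

**Safe policy learning from user interactions.** High-confidence off-policy evaluation [13] underlies safe exploration [7], safe query-specific ranking [11] and exposure-based risk minimization [5, 6]. The closest ranking method is BubbleRank [10], an online algorithm that commits to an adjacent swap once it is confident that the swap is correct. All these guarantees have a failure probability.

**Learning without expected loss.** Absolutely expedient learning rules increase the expected payoff at every step [1]. Bousquet et al. [2] make the expected zero-one loss of any classifier monotone in the sample size. Those results control an expected payoff or loss, whereas pairwise safety constrains the entire distribution over rankings. For two documents, it reduces to an unbiased test comparing two binomials [9]. To our knowledge, it has not been studied for more.

**Exact sampling from noisy inputs.** Letting estimation noise supply an algorithm's randomness is the idea behind the penalty method of Ceperley and Dewing [3]. The closest technique to ours is the Bernoulli race of Dughmi et al. [4], which samples exactly from exponential weights of unknown means. It draws an unbounded number of samples, which a fixed log cannot provide. Our handicaps resemble Stern's ranking models [12], in which competitors wait for a prescribed number of arrivals.

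## 3 Background

### 3.1 Learning to rank

We fix a query with a set $D$ of $n\ge2$ documents and unknown relevances $R_d\in[0,1]$. A ranking is a permutation of $D$, of which the top $K$ documents are displayed. It is *$\Delta$-sorted* if $d$ is above $e$ whenever $R_d\ge R_e+\Delta$.

A learner knows the logging policy $\pi_0$, receives $N$ i.i.d. interactions, and outputs a random ranking $\hat y_N$. The learned policy is the distribution of $\hat y_N$ given the log.

Unless stated otherwise, $\pi_0$ is a PL policy with weights $w_d>0$, scaled so that the largest is $w_{d^*}=1$:
$$\pi_0(y)=\prod_{d}\frac{w_d}{W_d(y)},\qquad W_d(y)=w_d+\sum_{e\text{ below }d\text{ in }y}w_e. \tag{1}$$
Equivalently, each document has an independent Poisson process of rate $w_d$, and documents are sorted by their first arrival times $T_d$. Hence, the order of any subset is PL with the same weights.

Let $\pi_0(d,k)$ be the probability that $d$ has rank $k$. Two quantities determine our sample costs:
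$$\mu=\min_d\pi_0(d,1)\le\frac1n,\qquad H=\ln\frac1{\pi_0(d^*,n)}\ge\ln2 .$$

### 3.2 Assumptions about user click behavior

**Assumption 3.1 (Monotone first-rank clicks).** Given that $d$ is ranked first, it is clicked with probability $g(R_d)$, for an unknown non-decreasing function $g$.

This covers the position-based, trust bias and cascade models, and mixtures of such users. To use lower ranks, we need the model of [6, 14].

**Assumption 3.2 (Known trust bias).** Given the ranking, clicks are independent, and document $d$ at rank $k$ is clicked with probability $\alpha_kR_d+\beta_k$. The parameters are known and non-negative, satisfy $\alpha_k+\beta_k\le1$, and are zero for $k>K$.

### 3.3 From clicks to coins

Under Assumption 3.1, every interaction with $d$ at the first rank yields a *top coin* for $d$, which shows heads if $d$ was clicked.

Under Assumption 3.2 with $\alpha_{\min}=\min_{k\le K}\alpha_k>0$, every impression yields a *calibrated coin*. For a click indicator $c$ at rank $k$, we let it show heads with probability
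$$\frac12+\frac{\alpha_{\min}}{2\alpha_k}\Big(c-\beta_k-\frac{\alpha_k}2\Big)\in[0,1].$$
Its overall probability of heads is $\frac12+\frac{\alpha_{\min}}2(R_d-\frac12)$ at every rank.

In both cases, given the number $M_d$ of coins of each document, the coins are independent. Those of $d$ show heads with a probability $p_d$ that is a non-decreasing function of $R_d$. We call $\gamma\in(0,1]$ a *gap* for $\Delta$ if $R_d\ge R_e+\Delta$ implies $p_d\ge p_e+\gamma$. Under trust bias, top coins have gap $\alpha_1\Delta$ and calibrated coins have gap $\alpha_{\min}\Delta/2$.

## 4 Extending Safety to Every Pair of Documents

### 4.1 Pairwise safety

Write $y\preceq y'$ if $R_d>R_e$ whenever $d$ is below $e$ in $y$ and above $e$ in $y'$. This relation is transitive.

**Definition 4.1.** A learner is *pairwise safe* if, for every $N$, every $R$ and every click model allowed by the assumption in force, $\hat y_N$ can be coupled with a ranking $y\sim\pi_0$ so that $y\preceq\hat y_N$ almost surely.

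If $y\preceq y'$, then bubble sort turns $y$ into $y'$ by adjacent swaps that each promote a more relevant document. We call a metric *sensible* if such swaps never decrease it. Examples are NDCG and precision at any cutoff, average precision, expected reciprocal rank, and the utility of [6] when $\alpha_k+\beta_k$ is non-increasing. A pairwise safe learner is at least as good as $\pi_0$, in expectation, in every sensible metric.

The definition asks for more than improving each pair separately. For instance, a fair choice between $abc$ and $cba$ has the same pairwise probabilities as a uniformly random ranking, but it never ranks $b$ first.

### 4.2 Method: Lottery ranking

A *ticket of size $m$* for $d$ consists of $m$ of its coins, not used by any other ticket. Its *score* is its number of tails plus an independent uniform number in $[0,1]$. Lower scores are better.

Fix $\delta\in(0,\frac12]$. Let $t_0=0$ and $t_j=\ln(4nj/\delta)/\min_dw_d$ for $j\ge1$. *Lottery ranking* has four steps:

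1. Simulate a Poisson process of rate $w_d$ for each document. Let $r_d(j)$ be its number of arrivals in $(0,t_j]$.
2. Let $J_N$ be the largest $j\in\{0,\dots,N\}$ with $j\,r_d(j)\le M_d$ for all $d$.
3. Give each document $r_d(J_N)$ tickets of size $J_N$, made of top coins.
4. Rank the ticket holders by their best ticket. Append the other documents in order of first arrival.

**Theorem 4.2.** *Let $\pi_0$ be any PL policy and let Assumption 3.1 hold. The outputs of lottery ranking can be coupled so that $\hat y_0\sim\pi_0$ and, almost surely,*
$$\hat y_0\preceq\hat y_1\preceq\hat y_2\preceq\cdots .$$
*If $\gamma$ is a gap for $\Delta$, the probability that $\hat y_N$ is $\Delta$-sorted tends to one. For a universal constant $C$, it is at least $1-\delta$ once*
$$N\ge\frac{C}{\mu\gamma^2}\ln^2\frac1{\mu\gamma\delta}.$$

*Proof.* See Appendix A.1. ∎

Thus, the expected learning curve of every sensible metric starts at the production level and never decreases. The learner knows neither the metric, nor $g$, nor $\gamma$.

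**Conditions for safe lottery ranking.** The guarantee averages over the random log, and a particular log can still mislead the learner on a particular query. Across queries, these fluctuations average out without any capacity term.

**Corollary 4.3.** *Run a pairwise safe learner separately on each query $q$, which has frequency $P(q)$. Let $U$ be the frequency-weighted mean of a sensible metric with values in $[0,1]$. For every log size and every $s>0$, the learned policy $\hat\pi$ satisfies*
$$\Pr\big(U(\hat\pi)\le U(\pi_0)-s\big)\le\exp\Big(-2s^2\big/\textstyle\sum_qP(q)^2\Big).$$

*Proof.* Given the logged queries, the per-query utilities are independent, and their means are at least those of $\pi_0$. Apply Hoeffding's inequality. ∎

## 5 Method: Handicapped Lottery Ranking

Lottery ranking represents a ratio of weights by the same ratio of tickets. For a nearly deterministic policy this is expensive, even if every document is displayed in every interaction. Our second method also lets a document be judged by a ticket other than its best.

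Fix an integer $L$. A *design* gives each document a number $r_d\ge1$ and a *handicap* $x_d\in(0,1]$. Document $d$ fills $r_d$ bundles of $L$ equally sized tickets. Each bundle is represented by its $\lceil Lx_d\rceil$-th best ticket, and documents are ranked by their best representative.

Every design is pairwise safe relative to the ranking it would produce if all documents were equally relevant. It therefore suffices to randomize the design so that, under equal relevance, no ranking has more than $1+\delta$ times its probability under $\pi_0$. The difficulty is that this must hold for all $n!$ rankings, including extremely rare ones, while $L$ stays small.

**Theorem 5.1.** *Let $\pi_0$ be any PL policy, $\delta\in(0,\frac12]$ and $\Lambda=\ln(n(H+1)/\delta)$. For every $\gamma$, there is a pairwise safe learner with the following property. If $\gamma$ is a gap for $\Delta$ and every document has at least $CH\Lambda^5/\gamma^2$ coins, its output is $\Delta$-sorted with probability at least $1-\delta$. Here $C$ is universal.*

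*In particular, under Assumption 3.2 with $K=n$, it suffices that*
$$N\ge\frac{4C\,H\Lambda^5}{\alpha_{\min}^2\Delta^2}.$$

*Proof.* See Appendix A.2. ∎

**Other logging policies.** Handicaps also settle when pairwise safe learning is possible at all.

**Proposition 5.2.** *Let $\pi_0$ be any distribution over rankings, and let Assumption 3.2 hold with $\alpha_1>0$. The following are equivalent:*

1. *For all $\Delta,\delta\in(0,1)$ there are an $N$ and a pairwise safe learner whose output is $\Delta$-sorted with probability at least $1-\delta$, for every $R$.*
2. *Every ranking has positive probability under $\pi_0$.*

*Proof.* See Appendix A.3. ∎

## 6 Results and Discussion

**Optimality of the sample cost.** Our lower bound needs only a weak consequence of pairwise safety. Let $\bar p_k=\beta_k+\alpha_k/2$ and $\iota_k=\alpha_k^2/(\bar p_k(1-\bar p_k))$, with $\iota_k=0$ if $\alpha_k=0$. Both $\bar p_k$ and $1-\bar p_k$ are at least $\alpha_k/2$, so $\iota_k\le4$.

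**Theorem 6.1.** *Let Assumption 3.2 hold and $\Delta\le\frac12$. Suppose that, for every $R$, a learner satisfies the following:*

- *the expected relevance of its first document is at least that under $\pi_0$;*
- *the expected relevance of its last document is at most that under $\pi_0$;*
- *its output is $\Delta$-sorted with probability at least $\frac34$.*

*Then, for every document $d$,*
$$N\Delta^2\sum_k\pi_0(d,k)\,\iota_k\ \ge\ \frac16\ln\frac1{\min\{\pi_0(d,1),\pi_0(d,n)\}}.$$

*Proof.* See Appendix A.4. ∎

Assumption 3.1 includes the model with $K=1$ and $\beta_1=(1-\alpha_1)/2$, for which $\iota_1\Delta^2=4\gamma^2$. We apply the theorem to the lightest document in that model, and to $d^*$ for complete lists. For *every* PL policy, success probability $\frac34$ then costs:

| Feedback | Necessary | Sufficient, up to logarithms |
|---|---|---|
| Assumption 3.1 | $\ln(1/\mu)/(24\mu\gamma^2)$ | $1/(\mu\gamma^2)$ |
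| Assumption 3.2, $K=n$, constant $\alpha_{\min}$ | $H/(24\Delta^2)$ | $H/\Delta^2$ |

In both settings, protecting every pair jointly costs essentially no more than protecting the expected relevance at the first and last rank.

**Sensitivity to the logging policy.** Without a safety requirement, $O(\ln n/\Delta^2)$ complete lists suffice, by Hoeffding's inequality. The price of pairwise safety is therefore a factor $H$, up to logarithms.

For uniform logging, $H=\ln n$. For the weights $1,e^{-1},\dots,e^{-(n-1)}$, Eq. 1 gives $H=n^2/2+O(n\ln n)$, whereas $1/\mu\ge e^{n-1}$. For this policy, the cost is exponential in $n$ in the first row of the table and roughly quadratic in the second.

**Robustness to an adversarial click model.** The adversarial users of [6] click with probability
$$1-(\alpha_kR_d+\beta_k)=\alpha_k(1-R_d)+(1-\alpha_k-\beta_k).$$
They behave exactly like honest users with relevances $1-R_d$ and different values of $\beta_k$. Any learner that converges for all honest users without knowing $\beta$ will therefore learn the reversed ranking. Against such users, a cap on change, as in PRPO, remains necessary.

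The two protections can be combined. Serving the lottery on a fraction $\varepsilon$ of the traffic, and $\pi_0$ on the rest, is pairwise safe under Assumption 3.1. It also retains a fraction $1-\varepsilon$ of every non-negative metric under arbitrary clicks.

## 7 Conclusion

We have shown that a randomized production ranker can be improved to the ideal ranking through correct swaps only, in the sense of a coupling at every sample size. For PL policies, it suffices that higher relevance does not reduce first-rank clicks. We determined the sample cost up to logarithmic factors for first-rank feedback and for complete lists.

Our results are theoretical and have limitations. Both learners need the logging policy, and they re-rank each query separately without generalizing to unseen queries. We have not shown that the handicapped lottery is monotone in $N$ or runs in polynomial time. The optimal cost under known bias with $1<K<n$ remains open.

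## A Appendix: Extended Safety Proofs

We use Hoeffding's inequality and two Chernoff bounds. A Poisson variable with mean at most $\lambda$ exceeds $6\lambda$ with probability at most $e^{-\lambda}$. A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. All implicit constants are universal, and we ignore ties, which have probability zero.

Let $\Phi_{p,m}$ be the distribution function of the score of a ticket of size $m$ with heads probability $p$. Let $\psi_{p,m}$ be its quantile function, so that $\psi_{p,m}(v)\le s$ if and only if $v\le\Phi_{p,m}(s)$. Since $\Phi_{p,m}$ is continuous, $\psi_{p,m}(v)$ is strictly increasing in $v\in(0,1)$. It is also non-increasing in $p$. We may generate each score as $\psi_{p_d,m}(V)$ for an independent uniform $V$, which we call the ticket's *luck*.

**Lemma A.1.**

*(a) If $y$ sorts the documents by increasing $v_d\in(0,1)$, and $y'$ sorts them by increasing $\psi_{p_d,m}(v_d)$, then $y\preceq y'$.*

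*(b) Let $\gamma$ be a gap for $\Delta$. Call a ticket of $d$ inaccurate if its fraction of heads differs from $p_d$ by at least $\gamma/2$. This has probability at most $2e^{-m\gamma^2/2}$. If every document is ranked by an accurate ticket, the ranking is $\Delta$-sorted.*

*Proof.* (a) If $v_e<v_d$ and $R_e\ge R_d$, then $\psi_{p_e,m}(v_e)<\psi_{p_e,m}(v_d)\le\psi_{p_d,m}(v_d)$. So $d$ overtakes $e$ only if $R_d>R_e$.

(b) The probability bound is Hoeffding's inequality. If $p_d\ge p_e+\gamma$, an accurate ticket of $d$ has fewer tails than an accurate ticket of $e$, and hence a lower score. ∎

### A.1 Proof of Theorem 4.2

**The coupling.** Use one family of Poisson processes and one infinite log for all $N$. Let $y^{(j)}$ list the documents with $T_d\le t_j$ by increasing $\psi_{p_d,j}(T_d/t_j)$, followed by the others by increasing $T_d$. Then $y^{(0)}\sim\pi_0$.

Condition on the first-ranked documents of the log, the counts $r_d(j)$, and all arrivals after $t_j$. Since $j\,r_d(j)$ is non-decreasing in $j$, this information determines whether $J_N=j$. Under this conditioning, the arrivals in $(0,t_j]$, divided by $t_j$, are independent and uniform, so they can serve as the lucks of the tickets. Hence $\hat y_N$ has the distribution of $y^{(J_N)}$.

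We have $J_0=0$, and $J_N$ is non-decreasing in $N$. It remains to prove $y^{(j)}\preceq y^{(j+1)}$.

**Monotonicity.** Let $R_d\ge R_e$, with $d$ above $e$ in $y^{(j)}$. We show that $d$ stays above $e$. If $T_d<T_e$, this follows from Lemma A.1(a) and the definition of $y^{(j+1)}$. Otherwise $j\ge1$, both documents hold tickets, and
$$T_d/t_j\le P_j(T_e/t_j),\qquad\text{where } P_m(v)=\Phi_{p_d,m}\big(\psi_{p_e,m}(v)\big).$$

Consider testing $p_e$ against $p_d$ from $m$ coins by rejecting when the score is at most $\psi_{p_e,m}(v)$. This test has size $v$ and power $P_m(v)$. The likelihood ratio is non-increasing in the score. By the Neyman–Pearson lemma [9], no test of size $v$ has greater power.

Let $\theta=t_j/t_{j+1}\le1$. With $j+1$ coins, we could ignore one coin, run the size-$v$ test with probability $\theta$, and otherwise accept. This has size $\theta v$ and power $\theta P_j(v)$, so $P_{j+1}(\theta v)\ge\theta P_j(v)$. Therefore
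$$T_d/t_{j+1}\le\theta P_j(T_e/t_j)\le P_{j+1}(T_e/t_{j+1}),$$
which means that $d$ is above $e$ in $y^{(j+1)}$.

**Convergence.** Write $u_j=\ln(4nj/\delta)$. At stage $j$, some document has no ticket with probability at most $ne^{-u_j}=\delta/(4j)$. The expected total number of tickets is $u_j/\mu$. By Lemma A.1(b), $y^{(j)}$ fails to be $\Delta$-sorted with probability at most
$$\frac\delta{4j}+\frac{2u_j}\mu e^{-j\gamma^2/2}. \tag{2}$$
If $y^{(j)}$ is $\Delta$-sorted, so are all later stages, because correct pairs are never reversed. Eq. 2 tends to zero and $J_N\to\infty$ almost surely, which proves convergence.

For the rate, write $\Lambda_1=\ln(1/(\mu\gamma\delta))$. Eq. 2 is at most $\delta/2$ for some $j=O(\Lambda_1/\gamma^2)$, and then $u_j=O(\Lambda_1)$. Let $N\ge12ju_j/\mu$. The Chernoff bounds show that, except with probability $\delta/2$, every document satisfies
$$r_d(j)\le6\pi_0(d,1)u_j/\mu\qquad\text{and}\qquad M_d\ge N\pi_0(d,1)/2 .$$
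These inequalities imply $J_N\ge j$. ∎

### A.2 Proof of Theorem 5.1

For a given design, let $V_d$ be the smallest luck among the representatives of $d$. The *luck ranking* sorts by increasing $V_d$, and its distribution does not depend on $R$. By Hoeffding's inequality for binomials, the luck $X$ of a representative with handicap $x$ satisfies
$$\Pr(|X-x|\ge s)\le2e^{-2Ls^2}. \tag{3}$$

A *scheme* is a random procedure, independent of the log, that either aborts or returns a design. Let $Q(\sigma)$ be the probability that it does not abort and that the luck ranking is $\sigma$. The scheme is *$\delta$-good* for a policy $\pi$ if it aborts with probability at most $\delta$ and $Q(\sigma)\le(1+\delta)\pi(\sigma)$ for all $\sigma$.

**Lemma A.2.** *A $\delta$-good scheme for $\pi_0$ with all $r_d\le r$ yields a pairwise safe learner. Given $rLm$ coins per document, where $m=\lceil2\gamma^{-2}\ln(2nrL/\delta)\rceil$, its output is $\Delta$-sorted with probability at least $1-3\delta$.*

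*Proof.* If some document has too few coins, sample from $\pi_0$. Otherwise, run the scheme with probability $1/(1+\delta)$, and play its design with tickets of size $m$. If the scheme is not run or aborts, sample from the normalization of the non-negative measure $\pi_0-Q/(1+\delta)$.

Let $y$ be the luck ranking when a design is played, and the output otherwise. Then $y\sim\pi_0$ exactly. When a design is played, the score of $d$ is $\psi_{p_d,m}(V_d)$, so $y\preceq\hat y_N$ by Lemma A.1(a).

With enough coins, a design is played with probability at least $1-2\delta$. By Lemma A.1(b), some ticket is inaccurate with probability at most $\delta$. ∎

**Light documents.** Let $\tau=2(H+1)$. Call $d$ *light* if $w_d<1/\tau$, and let $B$ be the set of the other documents, which contains $d^*$. For light $d$, put $b_d=\log_2(2/(\tau w_d))>1$.

If $d^*$ is last, then either $T_{d^*}>\tau/2$ or all light documents arrive by time $\tau/2$. Thus $e^{-H}\le e^{-H-1}+\prod_{d\text{ light}}2^{-b_d}$, which gives
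$$\sum_{d\text{ light}}b_d\le\frac{H+1}{\ln2}\le\tau. \tag{4}$$
In particular, there are at most $\tau$ light documents.

From here on, $L$ is a multiple of four of order $\tau\Lambda^3$, with a sufficiently large constant.

**Lemma A.3.** *For every set $E$ of light documents, there is a $\delta$-good scheme for the PL policy $\pi$ on $E$, with $r_d=O(\Lambda)$ and all handicaps in $[\frac12,1]$.*

*Proof.* **Levels.** We may assume that $E$ is non-empty. Simulate Poisson processes with rates $2^{-b_d}$, which are proportional to $w_d$. Level $1$ is the time interval $(0,2]$, and level $j\ge2$ is $(2^{j-1},2^j]$. Let $j_d$ be the level of the first arrival $T_d$, and let $r_d$ be the number of arrivals of $d$ in that level.

Except with probability $2\delta/3$, every $2^{-b_d}T_d$ lies in $[\delta/(3n),\ln(3n/\delta)]$. Given such a $T_d$, the variable $r_d-1$ is Poisson with mean at most $\ln(3n/\delta)$. So, for a suitable $A=O(\Lambda)$, with probability at least $1-\delta$ every document satisfies
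$$|j_d-b_d|\le A\qquad\text{and}\qquad r_d\le A .$$
We abort otherwise.

**Handicaps.** Let $n_j$ be the number of documents at level $j$, and let $j_{\max}$ be the largest occupied level. Put
$$\Gamma=\sum_dj_d,\qquad h=\sum_{j\le j_{\max}}\frac1j,\qquad G=h\Gamma .$$
Eq. 4 gives $\Gamma\le\tau(1+A)$, so $h=O(\Lambda)$ and $G=O(\tau\Lambda^2)$.

Divide $[\frac12,1]$ into consecutive cells, one for each $j\le j_{\max}$, with lengths
$$\lambda_j=\frac1{4hj}+\frac{jn_j}{4\Gamma}.$$
The handicap $x_d$ is the midpoint of cell $j_d$. Write $\ell(i,j)=\lambda_i+\dots+\lambda_j$. From $(u+v)^2\ge4uv$ we obtain the key property of these lengths:
$$4G\,\ell(i,j)^2\ \ge\ \Big(\sum_{l=i}^j\frac1l\Big)\sum_{e:\,i\le j_e\le j}j_e\ \ge\sum_{e:\,i\le j_e\le j}(j_e-i+1). \tag{5}$$

**A reference ranking.** Let $z_d$ be the largest distance between $x_d$ and the luck of a representative of $d$. Say that $d$ *strays* if $z_d>\lambda_{j_d}/4$, and let $S$ be the set of straying documents.

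Independently draw, for each document, $r_d$ *reference* lucks from the same distribution conditioned on not straying. For each $d\notin S$, replace its lucks by the reference lucks. This does not change their distribution. Let $y'$ be the resulting luck ranking, and let $y$ be the ranking by smallest reference luck. The two agree outside $S$. Given the design, $y$ is independent of $S$ and $(z_s)_{s\in S}$.

Reference lucks of one level are i.i.d. and lie in that level's cell. Likewise, given all $(j_d,r_d)$, the arrivals counted by the $r_d$ are i.i.d. within each level. So $y$ has the same conditional distribution as the order of first arrivals, and
$$\Pr(\text{no abort},\ y=\sigma)\le\pi(\sigma)\quad\text{for all }\sigma. \tag{6}$$

**The cost of straying.** By Eq. 1,
$$\ln\frac{\pi(y)}{\pi(y')}=\sum_e\ln\frac{W_e(y')}{W_e(y)}.$$
The term of $e$ is positive only if $e$ overtakes some document on the way from $y$ to $y'$. Let $f=f(e)$ be the heaviest such document, so $j_f\le j_e$. The term of $e$ is at most
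$$\ln\big(1+n2^{\,j_e-j_f+2A}\big)\le A'(j_e-j_f+1),\qquad A'=O(\Lambda).$$

We claim that some $s\in\{e,f\}\cap S$ has $z_s\ge\ell(j_f,j_e)/4$. At least one of the two strays, because their order changed. If $j_e=j_f$, this proves the claim. Otherwise,
$$z_e+z_f\ge x_e-x_f=\ell(j_f,j_e)-\tfrac12\lambda_{j_f}-\tfrac12\lambda_{j_e}\ge\tfrac12\ell(j_f,j_e).$$
If both stray, take the one with the larger $z$. If only $s$ strays, the other document contributes at most a quarter of its cell length. Hence $z_s\ge\ell(j_f,j_e)-\frac34(\lambda_{j_f}+\lambda_{j_e})\ge\ell(j_f,j_e)/4$, as claimed.

Charge the term of $e$ to this $s$. A document $s$ receives two kinds of charges:

- Its own term, which is at most $64A'Gz_s^2$ by Eq. 5.
- Terms of documents $e$ with $f(e)=s$. Apply Eq. 5 with $i=j_s$ and with $j$ the largest level among these documents. Together, their terms are also at most $64A'Gz_s^2$.

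Consequently,
$$\pi(y)\le\pi(y')\exp\Big(c\sum_{s\in S}z_s^2\Big),\qquad c=128A'G=O(\tau\Lambda^3). \tag{7}$$

**Summing over strays.** Eq. 3 gives $\Pr(z_d\ge s)\le2Ae^{-2Ls^2}$, so $\mathbb E[e^{Lz_d^2}]\le1+2A$. Eq. 5 with $i=j=j_d$ shows that straying requires $z_d^2\ge1/(64G)$. Our choice of $L$ ensures $L\ge2c$ and, for every design,
$$\mathbb E\big[e^{cz_d^2}\,\mathbf 1\{d\text{ strays}\}\big]\le(1+2A)e^{-L/(128G)}\le\eta:=\frac\delta{2n^2}.$$

Fix a ranking $\sigma$, a set $S_0$, and a ranking $\sigma_0$ that agrees with $\sigma$ outside $S_0$. By Eq. 7, conditional independence and Eq. 6,
$$\Pr(\text{no abort},\,y=\sigma_0,\,S=S_0,\,y'=\sigma)\le\frac{\pi(\sigma)}{\pi(\sigma_0)}\,\eta^{|S_0|}\Pr(\text{no abort},\,y=\sigma_0)\le\pi(\sigma)\eta^{|S_0|}.$$
For each $S_0$ there are at most $n^{|S_0|}$ choices of $\sigma_0$. Therefore $Q(\sigma)\le(1+n\eta)^n\pi(\sigma)\le(1+\delta)\pi(\sigma)$. ∎

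**The scheme for all documents.** Let $t=\tau\ln(n/\delta)$ and $\kappa=\lceil4\ln(n/\delta)\rceil$. Draw independent $k_d\sim\mathrm{Poisson}(w_dt)$, and proceed as follows.

1. Abort if $k_d=0$ for some $d\in B$, or if $\kappa k_d>L$ for some $d$.
2. For each $d$ with $k_d\ge1$, let $a_d$ be the minimum of a uniformly random subset of $\{1,\dots,L\}$ of size $\kappa k_d$. Abort if $a_d>L/4$. Otherwise set $r_d=1$ and $x_d=a_d/L$.
3. Apply Lemma A.3 to the set $E$ of light documents with $k_d=0$.

There are four reasons to abort, and each has probability at most $\delta$. For the first three, this follows from $e^{-t/\tau}=\delta/n$, from $L\ge6\kappa t$, and from $(3/4)^\kappa\le\delta/n$.

Without the abort in step 2, $V_d$ is the minimum of $\kappa k_d$ independent uniforms. Given the $k_d$, the documents with $k_d\ge1$ are then in PL order with weights $k_d$. This is also their order under $\pi_0$, given that they have $k_d$ arrivals by time $t$. Under $\pi_0$, the documents without arrivals follow them in an independent PL order with weights $w_d$.

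Call $d$ *wild* if $k_d\ge1$ and $V_d\ge\frac38$, or if $k_d=0$ and $V_d\le\frac38$. If no document is wild, $E$ comes last in the luck ranking. By the previous paragraph and Lemma A.3, this case contributes at most $(1+\delta)\pi_0(\sigma)$ to $Q(\sigma)$.

By Eq. 3, given the design, each document is wild with probability at most $\varepsilon=2Ae^{-L/32}$. The scheme acts independently on each document of $B$ and on the light documents as a group. For $B'\subseteq B$, let $\pi_0(\sigma|_{B'})$ be the PL probability of the order that $\sigma$ induces on $B'$. It bounds the probability that the documents of $B'$ cause no abort and appear in that order. Splitting by the set $F$ of wild documents in $B$, the remaining contribution to $Q(\sigma)$ is at most
$$n\varepsilon\,\pi_0(\sigma|_B)+\sum_{\emptyset\ne F\subseteq B}\varepsilon^{|F|}\,\pi_0(\sigma|_{B\setminus F}). \tag{8}$$

We compare these terms with $\pi_0(\sigma)$ through Eq. 1. Since $W_d\le n$, Eq. 4 shows that the factors of $F$ and of the light documents have product at least $(n\tau)^{-|F|-\tau}2^{-\tau}$. These documents have total weight at most $|F|+1$. Moreover, the $i$-th document from the bottom of $\sigma|_{B\setminus F}$ has $W_d(\sigma|_{B\setminus F})\ge i/\tau$. Hence
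$$\frac{\pi_0(\sigma|_{B\setminus F})}{\pi_0(\sigma)}\le(n\tau)^{|F|+\tau}\,2^\tau\prod_{i=1}^n\Big(1+\frac{(|F|+1)\tau}i\Big)\le e^{Z(|F|+1)},\qquad Z=O(\tau\Lambda).$$
Thus Eq. 8 is at most $e^Z\big(n\varepsilon+(1+\varepsilon e^Z)^n-1\big)\pi_0(\sigma)$. By our choice of $L$, this is at most $\delta\pi_0(\sigma)$.

The scheme is therefore $4\delta$-good for $\pi_0$. Replace $\delta$ by $\delta/12$ and apply Lemma A.2. The number of coins needed per document is
$$rLm=O(\Lambda)\cdot O(\tau\Lambda^3)\cdot O(\Lambda/\gamma^2)=O(H\Lambda^5/\gamma^2).$$
For $K=n$, every interaction gives each document one calibrated coin, and $\gamma=\alpha_{\min}\Delta/2$. ∎

### A.3 Proof of Proposition 5.2

Suppose that $\pi_0$ has full support. Draw $y\sim\pi_0$, and give its $k$-th document one bundle and handicap $k/n$. By Eq. 3, the luck ranking differs from $y$ with probability at most $2ne^{-L/(2n^2)}$. For large $L$ this is at most $\frac\delta4\min_\sigma\pi_0(\sigma)$, so the scheme is $\frac\delta4$-good. For large $N$, every document has enough top coins with probability at least $1-\frac\delta4$. Lemma A.2, whose proof does not use the PL form, gives statement 1.

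Conversely, suppose that $\pi_0(\sigma)=0$. When all relevances are $\frac12$, a pairwise safe learner has output distribution $\pi_0$, so it never outputs $\sigma$. Every log that is possible under some $R$ is also possible under $R\equiv\frac12$. Hence the learner never outputs $\sigma$ under any $R$. If the $k$-th document of $\sigma$ has relevance $1-k/n$, however, $\sigma$ is the only $\frac1n$-sorted ranking. ∎

### A.4 Proof of Theorem 6.1

Give all documents other than $d$ relevance $\frac12$. If $R_d<\frac12$, the first condition says that $d$ is first with probability at most $\pi_0(d,1)$. If $R_d>\frac12$, the second says that $d$ is last with probability at most $\pi_0(d,n)$. The output probabilities are polynomials in $R_d$, so both bounds hold at $R_d=\frac12$.

At $R_d=\frac12+\Delta$, the document must be first with probability at least $\frac34$. At $R_d=\frac12-\Delta$, it must be last with probability at least $\frac34$. Choose the alternative that corresponds to $q=\min\{\pi_0(d,1),\pi_0(d,n)\}\le\frac12$.

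The Kullback–Leibler divergence of this alternative's log from the log under $R_d=\frac12$ is at most $N\Delta^2\sum_k\pi_0(d,k)\iota_k$. This follows from the chain rule, bounding the divergence of each click by its $\chi^2$ divergence. By the data processing inequality, the same divergence is at least
$$\frac34\ln\frac3{4q}+\frac14\ln\frac1{4(1-q)}\ \ge\ \frac16\ln\frac1q .$$
The last inequality holds at $q=\frac12$, and the difference between its two sides is decreasing on $(0,\frac12]$. ∎

## References

[1] T. Börgers, A. J. Morales, and R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.

[2] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

[3] D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, 1999.

[4] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

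[5] S. Gupta, H. Oosterhuis, and M. de Rijke. Safe deployment for counterfactual learning to rank with exposure-based risk minimization. *SIGIR*, 2023.

[6] S. Gupta, H. Oosterhuis, and M. de Rijke. Practical and robust safety guarantees for advanced counterfactual learning to rank. *CIKM*, 2024.

[7] R. Jagerman, I. Markov, and M. de Rijke. Safe exploration for optimizing contextual bandits. *ACM TOIS*, 2020.

[8] T. Joachims, A. Swaminathan, and T. Schnabel. Unbiased learning-to-rank with biased feedback. *WSDM*, 2017.

[9] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

[10] C. Li, B. Kveton, T. Lattimore, I. Markov, M. de Rijke, C. Szepesvári, and M. Zoghi. BubbleRank: Safe online learning to re-rank via implicit click feedback. *UAI*, 2019.

[11] H. Oosterhuis and M. de Rijke. Robust generalization and safe query-specialization in counterfactual learning to rank. *The Web Conference*, 2021.

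[12] H. Stern. Models for distributions on permutations. *Journal of the American Statistical Association*, 1990.

[13] P. Thomas, G. Theocharous, and M. Ghavamzadeh. High-confidence off-policy evaluation. *AAAI*, 2015.

[14] A. Vardasbi, H. Oosterhuis, and M. de Rijke. When inverse propensity scoring does not work: Affine corrections for unbiased learning to rank. *CIKM*, 2020.
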